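\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title[Majority sandwiches over three elements]{Majority Sandwiches for Promise Constraint Satisfaction over Three Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Promise Constraint Satisfaction Problem $\PCSP(\A,\B)$ is tractable if $\A\to\C\to\B$ for a finite structure $\C$ with a majority polymorphism. Deng, El Sai, Manders, Mayr, Nakkirt and Sparks observed that for $|A|=2$ such a sandwich never needs more than $2$ elements. We prove that for $|A|=3$ the optimal bound is $15$. Every majority sandwich, finite or infinite, can then be replaced by one with $15$ elements, so its existence is decidable, and there is an example with Boolean $\B$ for which fewer elements do not suffice. For $|A|=n$ divisible by $3$ we construct examples with Boolean $\B$ whose smallest majority sandwich is finite but has $2^{\Omega(3^n/n)}$ elements. Further we show that for semilattice sandwiches and $n\geq 3$ the optimal bound is $2^n-1$.
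\end{abstract}

\maketitle

\section{Introduction}

Let $\A,\B$ be finite relational structures of the same finite type with a homomorphism $\A\to\B$. In the Promise Constraint Satisfaction Problem $\PCSP(\A,\B)$, studied by Brakensiek and Guruswami~\cite{BG}, the input is a structure $\I$ for which either $\I\to\A$ or $\I\not\to\B$, and the task is to tell which. The case $\A=\B$ is the ordinary problem $\CSP(\A)$.

A \emph{sandwich} for $\A,\B$ is a possibly infinite structure $\C$ with $\A\to\C\to\B$. Any algorithm for $\CSP(\C)$ also solves $\PCSP(\A,\B)$. Tractable sandwiches cannot be bounded in terms of $|A|$ and $|B|$. Assuming $\mathrm P\neq\mathrm{NP}$, already Boolean $\A,\B$ may require size $3$~\cite{DEM}, arbitrarily large finite size~\cite{KMZ}, or infinite size~\cite{Ba}. Recognition is hard as well. Larrauri~\cite{La} showed that it is undecidable whether the basic linear or the affine relaxation solves $\PCSP(\A,\B)$ when $|A|=2$, and whether there is a cyclic polymorphism from $\A$ to $\B$ when $|A|\leq3$.

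Deng, El Sai, Manders, Mayr, Nakkirt and Sparks found an exception. A \emph{majority operation} is a ternary operation $m$ with
\[ m(x,x,y)=m(x,y,x)=m(y,x,x)=x. \]
We call a sandwich that is preserved by such an operation a \emph{majority sandwich}. Finite majority sandwiches are tractable~\cite{FV}. If $|A|=2$, then every majority sandwich can be cut down to at most $2$ elements, because the image of $A$ is closed under $m$~\cite[Lemma~3.2]{DEM}. We consider the following {\bf question}:
\begin{quote}
How large can the smallest majority sandwich be if $|A|>2$?
\end{quote}
That is, we study
\[ \mu(n):=\sup_{\A,\B}\ \min\{|C|\ :\ \C\text{ is a majority sandwich for }\A,\B\}, \]
where $\A,\B$ range over the pairs with $|A|=n$ that have a majority sandwich. Three elements can generate an infinite set under a majority operation; for instance, put $m(k,p,q)=k+1$ on $\mathbb N\cup\{p,q\}$. So the argument for $n=2$ does not even show that $\mu(3)$ is finite.

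Our main result is
\[ \mu(3)=15. \]
For the upper bound we attach to every $3$-element $\A$ an explicit $15$-element structure that works for all $\B$ at once (Theorem~\ref{thm:upper}). Its $12$ new elements are the tournaments on three players, each with a chosen player of highest score. In particular it is decidable whether $\A,\B$ with $|A|=3$ have a majority sandwich. The lower bound is attained with Boolean $\B$, and the same construction yields $\mu(n)\geq 2^{\Omega(3^n/n)}$ for $n$ divisible by $3$ (Theorem~\ref{thm:lower}). We prove no upper bound for $n\geq4$.

In terms of~\cite{BBKO}, Theorem~\ref{thm:upper} says that the free structure of the majority identities over a $3$-element structure is homomorphically equivalent to a structure of size $15$. The closest earlier result that we know is due to Carvalho, Dalmau and Krokhin~\cite{CDK}: up to homomorphic equivalence, lattice polymorphisms of a finite structure can be replaced by distributive lattice polymorphisms.

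In Section~\ref{sec:semilattice} we determine the optimal bound for semilattice sandwiches. This corrects a remark in the arXiv version of~\cite{DEM}.

\section{Small majority sandwiches}\label{sec:upper}

A \emph{majority algebra} is a set with a majority operation $m$. We write $\gen{Y}_G$ for the subalgebra generated by $Y$ in a majority algebra $G$ or in a power of $G$. Every subset with at most $2$ elements is a subalgebra. A subset $K$ is \emph{convex} if $m(p,q,r)\in K$ whenever at least two of $p,q,r$ lie in $K$. Intersections of convex sets are convex, and so are their preimages under homomorphisms. The following facts go back to Baker and Pixley~\cite{BP}.

\begin{lemma}\label{lem:helly}
Let $G$ be a majority algebra.
\begin{enumerate}
\item\label{it:helly} Finitely many nonempty convex subsets of $G$ that intersect pairwise have a common element.
\item\label{it:bp} Let $R$ be a subalgebra of $G^k$ and $t\in G^k$. If for all $i,j\leq k$ some $r\in R$ satisfies $r_i=t_i$ and $r_j=t_j$, then $t\in R$.
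\end{enumerate}
\end{lemma}

\begin{proof}
For~\eqref{it:helly} suppose there are at least $3$ sets. For $i=1,2,3$, induction gives an element $p_i$ that lies in all sets except possibly the $i$-th. Then $m(p_1,p_2,p_3)$ lies in all of them. For~\eqref{it:bp} apply~\eqref{it:helly} to the convex subsets $\{r\in R: r_i=t_i\}$ of $R$.
\end{proof}

Let $X:=\{1,2,3\}$. Whenever the letters $a,b,c$ are used together, they denote the three elements of $X$ in some order. Put
\[ \Delta:=\{(1,1),(2,2),(3,3)\},\qquad \rho_{bc}:=\Delta\cup\{(b,c)\}. \]

Let $N$ be the set of all $u=(u_0;u_1,u_2,u_3)\in X^4$ such that $u_a\neq a$ for all $a\in X$ and $u_0$ is a most frequent entry of $(u_1,u_2,u_3)$. We read $u_a$ as the winner of the match between $b$ and $c$, and $u_0$ as the champion. There are $6$ \emph{transitive} elements $[abc]$, in which $a$ beats $b$ and $c$, and $b$ beats $c$. They are determined by $u_1,u_2,u_3$. The other $6$ elements are \emph{cyclic}; they come from the $2$ cyclic tournaments, with $3$ possible champions each. Identify $a\in X$ with $(a;a,a,a)$, and let
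\[ D:=X\cup N,\qquad |D|=15. \]

For $a\in X$ let $m_a$ be the majority operation on $X$ that maps three distinct arguments to the first one different from $a$. (These operations occur in Cs\'ak\'any's classification of minimal clones~\cite{Cs}.) We define a majority operation on $D$ by giving $z:=m(u,v,w)$ for distinct $u,v,w$. Put
\[ z_a:=m_a(u_a,v_a,w_a)\quad\text{for } a\in X. \]
Let $z_0$ be the repeated entry of $(z_1,z_2,z_3)$ if there is one, and $z_0:=u_0$ otherwise. The only element of $D$ with entry $a$ in coordinate $a$ is $a$ itself. Hence $z_a\neq a$ for all $a$, and $z\in N$. The algebra $D$ has the following properties.
\begin{enumerate}
\item[(D1)] For $u,v,w\in D$ and $a\in X$, we have $m(u,v,w)=a$ iff at least two of $u,v,w$ equal $a$.
\item[(D2)] The group $S_3$ acts on $D$ by automorphisms via $(\pi u)_0:=\pi(u_0)$ and $(\pi u)_{\pi(a)}:=\pi(u_a)$. It acts freely on $N$, and the two orbits are the transitive and the cyclic elements.
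\item[(D3)] If $u,v\in N$ and $(u,v)\in\gen{\rho_{bc}}_D$, then $u_a=b$ or $v_a=c$.
\end{enumerate}
The action in (D2) is free because the transposition $(b\,c)$ changes $u_a$ and the $3$-cycles change $u_0$. For (D3) note that $u\mapsto u_a$ is a homomorphism $D\to(X,m_a)$, so it suffices to see that $m_a$ preserves $\rho_{bc}$. Take three pairs in $\rho_{bc}$. If at least two equal $(a,a)$, then $m_a$ returns $(a,a)$. If exactly one does, it returns the first of the other two. If none does, use that the majority operation on the chain $b<c$ is monotone.

\begin{theorem}\label{thm:upper}
Let $\A$ be a relational structure with domain $X$, and let $\widehat\A$ be the structure with domain $D$ and relations $R^{\widehat\A}:=\gen{R^\A}_D$. Then
\begin{enumerate}
\item\label{it:hull} $\widehat\A$ has a majority polymorphism, and the inclusion $\A\to\widehat\A$ is a homomorphism,
\item\label{it:universal} every homomorphism from $\A$ to a finite or infinite structure $\C$ with a majority polymorphism extends to a homomorphism $\widehat\A\to\C$.
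\end{enumerate}
\end{theorem}

For the proof we realize the elements of $D$ as terms. Let $F$ be the free majority algebra over $X$. We regard its elements as ternary terms and let $S_3$ act by permuting the generators. Let $M\subseteq F$ be the set of terms that themselves satisfy the majority identities. It is convex and contains
\[ S:=\{m(a,b,c)\ :\ \{a,b,c\}=X\}. \]
Let $H$ be the least convex subset of $F$ containing $S$. Then $H\subseteq M$, and $S,H,M$ are invariant under $S_3$.

Put $Q_{bc}:=\gen{\rho_{bc}}_F$. This relation is reflexive, and its converse is $Q_{cb}$. By reflexivity, for each $q\in F$ the sets $\{p:(p,q)\in Q_{bc}\}$ and $\{p:(q,p)\in Q_{bc}\}$ are convex. Applying $t\in M$ to the pairs $(a,a),(b,b),(b,c)$ or to $(a,a),(b,c),(c,c)$, in a suitable order, shows that
\begin{equation}\label{eq:ends}
(b,t)\in Q_{bc}\quad\text{and}\quad(t,c)\in Q_{bc}\qquad\text{for all } t\in M.
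\end{equation}
The terms that we need lie in the convex sets
\[ K_{bc}:=\{p\in H\ :\ (p,q)\in Q_{bc}\text{ for all } q\in H\}. \]

\begin{lemma}\label{lem:section}
There is a map $\sigma\colon D\to F$ that fixes $X$ pointwise, commutes with $S_3$, and satisfies $\sigma(u)\in K_{bc}$ whenever $u\in N$ and $u_a=b$.
\end{lemma}

\begin{proof}
For $s\in S$ let $J(b,c,s):=\{p\in F:(p,s)\in Q_{bc}\}$. This set is convex and contains $s$ and, by~\eqref{eq:ends}, also $b$. If a convex set $\{q:(p,q)\in Q_{bc}\}$ contains $S$, then it contains $H$. Hence
\[ K_{bc}=H\cap\bigcap_{s\in S}J(b,c,s). \]

We claim that $J(b,c,s)$ meets $J(b',c',s')$ whenever $(b',c')\neq(c,b)$. By symmetry we may assume $b\neq c'$. The term $s'$ is $m$ applied to the three generators in some order. Let $p$ be obtained from it by substituting $s$ for $c'$. Since $(s,c')\in Q_{b'c'}$ by~\eqref{eq:ends}, we have $(p,s')\in Q_{b'c'}$. Further $s$ and $b$ are two of the three arguments of $m$ in $p$, so $p\in J(b,c,s)$ by convexity. This proves the claim.

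An element $u\in N$ prescribes one of $K_{bc},K_{cb}$ for each of the three subsets $\{b,c\}$. The sets $J(b,c,s)$ involved meet each other by the claim, and each meets $H$ in $s$. By Lemma~\ref{lem:helly}\eqref{it:helly} the three prescribed sets have a common element. Choose such an element as $\sigma(u)$ for one $u$ in each orbit, and put $\sigma(\pi u):=\pi\sigma(u)$. This is well defined by (D2), and it has the required property because $\pi K_{bc}=K_{\pi(b)\pi(c)}$.
\end{proof}

\begin{lemma}\label{lem:full}
If $\rho\subseteq X^2$ contains the graph of a permutation and at least two further pairs, then $M\times M\subseteq\gen{\rho}_F$.
\end{lemma}

\begin{proof}
After applying a permutation to the second coordinate we may assume $\Delta\subseteq\rho$. After passing to the converse if necessary, two pairs in $\rho\setminus\Delta$ have distinct second entries, say $b$ and $c$. Let $t,t'\in M$. By~\eqref{eq:ends}, $\gen{\rho}_F$ contains $(t,b)$ and $(t,c)$, and it also contains $(a,a)$. Order these three pairs by their second entries and apply $t'$. The result is $(t,t')$.
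\end{proof}

\begin{lemma}\label{lem:binary}
If $\rho\subseteq X^2$ and $(u,v)\in\gen{\rho}_D$, then $(\sigma(u),\sigma(v))\in\gen{\rho}_F$.
\end{lemma}

\begin{proof}
{\bf Case, $u,v\in X$:} By (D1), $D^2\setminus\{(u,v)\}$ is a subalgebra. Hence $(u,v)\in\rho$.

{\bf Case, $u\in X$ and $v\in N$:} The second projection of $\rho$ is $X$, since proper subsets of $X$ are subalgebras. For each $b\in X$ the set $\{(x,y)\in D^2: x\neq u\text{ or }y=b\}$ is a subalgebra by (D1). It omits $(u,v)$, so it does not contain $\rho$. Hence $\rho$ relates $u$ to at least two elements. We can therefore choose $(x_1,1),(x_2,2),(x_3,3)\in\rho$ with at least two of the $x_i$ equal to $u$. Applying $\sigma(v)\in M$ to these pairs gives $(u,\sigma(v))$. The case $u\in N$, $v\in X$ is symmetric.

{\bf Case, $u,v\in N$:} Now both projections of $\rho$ are $X$. Suppose $\rho$ contains no graph of a permutation. By Hall's Theorem there are then two elements that are both related only to the same $y_0\in X$. If $x_0$ is the third element, $\rho$ is contained in the subalgebra $\{(x,y)\in D^2:x=x_0\text{ or }y=y_0\}$, which omits $(u,v)$. This is a contradiction.

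So $\rho$ contains the graph of a permutation. Since $\sigma$ commutes with $S_3$, we may assume $\Delta\subseteq\rho$. If $\rho=\Delta$, then $u=v$ and we are done. If $\rho=\rho_{bc}$, then (D3) yields $\sigma(u)\in K_{bc}$ or $\sigma(v)\in K_{cb}$. As both terms lie in $H$, either alternative gives $(\sigma(u),\sigma(v))\in Q_{bc}$. All larger $\rho$ are covered by Lemma~\ref{lem:full}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Item~\eqref{it:hull} holds by definition. For~\eqref{it:universal} let $f\colon\A\to\C$, and equip $C$ with a majority polymorphism of $\C$. Extend $f$ to a homomorphism of algebras $\varphi\colon F\to C$. Then $\varphi$ maps $\gen{R^\A}_F$ into $R^\C$ for every relation symbol $R$.

Let $(d_1,\dots,d_k)\in R^{\widehat\A}$. For $i,j\leq k$ let $\rho$ be the projection of $R^\A$ to the coordinates $i,j$. Then $(d_i,d_j)\in\gen{\rho}_D$. By Lemma~\ref{lem:binary} the pair $(\sigma(d_i),\sigma(d_j))$ lies in $\gen{\rho}_F$, which is the corresponding projection of $\gen{R^\A}_F$. Hence $(\sigma(d_1),\dots,\sigma(d_k))\in\gen{R^\A}_F$ by Lemma~\ref{lem:helly}\eqref{it:bp}. Thus $\varphi\circ\sigma\colon\widehat\A\to\C$ is a homomorphism that extends $f$.
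\end{proof}

Consequently, $\A,\B$ with $|A|=3$ have a majority sandwich iff $\widehat\A\to\B$. This condition is decidable, and it shows $\mu(3)\leq15$. In particular, if such a pair has an infinite majority sandwich, then it has a finite one.

\section{Large majority sandwiches}\label{sec:lower}

We show that none of the $15$ elements can be saved, even if $\B$ is Boolean.

\begin{theorem}\label{thm:lower}
Let $n$ be a positive multiple of $3$. There are an $n$-element structure $\A$ and a Boolean structure $\B$, with a single relation each, that have a finite majority sandwich and for which every majority sandwich $\C$ satisfies
\begin{enumerate}
\item\label{it:15} $|C|\geq15$ if $n=3$,
\item\label{it:double} $|C|\geq2^{\ell}$ with $\displaystyle \ell=\frac{n!}{6\,((n/3)!)^3}=\Theta(3^n/n)$ if $n\geq6$.
\end{enumerate}
\end{theorem}

We first define a coloring $\chi\colon D\to\{0,1\}$. Put $\chi(1):=1$ and $\chi(2):=\chi(3):=0$. Let $d_1:=[123]$, let $d_2$ be any cyclic element, and let $\tau_1:=(1\,2)$ and $\tau_2:=(1\,3)$. For $\pi\in S_3$ and $i=1,2$ put
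\[ \chi(\pi d_i):=1\quad\text{iff}\quad\pi\text{ is the identity or a transposition other than }\tau_i. \]
This coloring has the following properties.
\begin{enumerate}
\item[(C1)] $\chi$ is not constant on any orbit of the alternating group $A_3$ on $N$.
\item[(C2)] An element $u\in N$ is determined by the function $\pi\mapsto\chi(\pi u)$ on $S_3$.
\item[(C3)] For each $a\in X$ there are two transitive elements of different colors that agree in the coordinates $b$ and $c$.
\end{enumerate}
Property (C1) is immediate. For (C2) let $u\in S_3d_i$. On one coset of $A_3$ the function takes the value $1$ exactly once, namely at the $\pi_1$ with $\pi_1u=d_i$. On the other coset it takes the value $0$ exactly once, namely at $\tau_i\pi_1$. So the function determines $\pi_1$ and $\tau_i$, and hence $u$. For (C3) and $a=1,2,3$ take the pairs $[321],[231]$ and $[132],[312]$ and $[123],[213]$, respectively.

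Now let $A:=\{1,\dots,n\}\supseteq X$ and $k:=n+1$. Following the example in~\cite[Theorem~3.1]{KMZ}, let $R^\A$ consist of the $k$ projections $A^k\to A$, viewed as tuples indexed by $A^k$.

Identify $i\in A$ with the tuple $(e(i))_{e\in X^A}$, and let $P$ be the subalgebra of $D^{X^A}$ generated by $A$. Fix $e_0\in X^A$ that is the identity on $X$. For each partition of $A$ into three blocks of size $n/3$ choose one map $e\colon A\to X$ with these fibers. Let $\E$ be the set of chosen maps, so that $|\E|=\ell$. Define $\kappa\colon P\to\{0,1\}$ by
\[ \kappa(p):=\begin{cases}\chi(p(e_0))&\text{if }p\in\gen{X}_P,\\ |\{e\in\E: p(e)_1=2\}| \bmod 2&\text{otherwise},\end{cases} \]
and put $\B:=(\{0,1\},\kappa(\gen{R^\A}_P))$. Then $(P,\gen{R^\A}_P)$ is a finite majority sandwich for $\A,\B$.

For the rest of this section fix any majority sandwich $\A\xrightarrow{f}\C\xrightarrow{g}\B$ and a majority polymorphism of $\C$. Let $F_n\supseteq F$ be the free majority algebra over $A$. Extend $f$ to a homomorphism of algebras $\varphi\colon F_n\to C$, and put $\psi:=g\circ\varphi$.

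Applying a $k$-ary term $t$ to the tuples in $R^\A$ gives the tuple $(t^{F_n}(h))_{h\in A^k}$, and $\psi$ maps this tuple into $R^\B$. Hence we can choose a $k$-ary term $t_*$ with
\begin{equation}\label{eq:partner}
\psi(t^{F_n}(h))=\kappa(t_*^{P}(h))\quad\text{for all tuples $h$ over $A$}.
\end{equation}
By adding and identifying variables, we also obtain such a term $t_*$, of the same arity as $t$, for every $t$ of arity less than $k$. If all entries of $h$ lie in $X$, then the right hand side of~\eqref{eq:partner} equals $\chi(t_*^D(h))$. Constant tuples $h$ show that $\psi$ and $\chi$ agree on $X$.

\begin{lemma}\label{lem:xi}
There is a map $\xi\colon M\to N$ with the following properties.
\begin{enumerate}
\item\label{it:eval} If $t$ is a term of arity at most $k$ and $h$ is a tuple over $X$ with $t^F(h)\in M$, then $t_*^D(h)=\xi(t^F(h))$.
\item\label{it:equiv} $\xi$ commutes with $S_3$, and $\psi(q)=\chi(\xi(q))$ for all $q\in M$.
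\item\label{it:order} If $q,q'\in M$ and $(q,q')\in Q_{bc}$, then $\xi(q)_a=b$ or $\xi(q')_a=c$.
\item\label{it:sign} If $q\in K_{bc}$, then $\xi(q)_a=b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q:=t^F(h)\in M$ and $u:=t_*^D(h)$ be as in~\eqref{it:eval}. For every map $\lambda\colon X\to X$, equation~\eqref{eq:partner} gives
\[ \psi\bigl(q(\lambda(1),\lambda(2),\lambda(3))\bigr)=\chi\bigl(t_*^D(\lambda\circ h)\bigr). \]
Suppose $u=a\in X$. Let $\lambda$ send $a$ to $1$ and $b,c$ to $2$. By (D1), sending all of $N$ to $2$ extends $\lambda$ to an endomorphism of $D$. So the right hand side is $\chi(1)=1$. Since $q\in M$, the left hand side is $\psi(2)=0$. This contradiction shows $u\in N$.

Taking permutations for $\lambda$ yields $\psi(\pi q)=\chi(\pi u)$ for all $\pi\in S_3$. By (C2) these equations determine $u$ from $q$, and we put $\xi(q):=u$. Every $q\in M$ arises in this way, with $h=(1,2,3)$. This proves~\eqref{it:eval} and~\eqref{it:equiv}.

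For~\eqref{it:order} choose a $4$-ary term $t$ with $q=t^F(1,2,3,b)$ and $q'=t^F(1,2,3,c)$. Then $(\xi(q),\xi(q'))\in\gen{\rho_{bc}}_D$ by~\eqref{it:eval}, and (D3) applies.

For~\eqref{it:sign} let $\tau:=(b\,c)$. Then $\tau q\in H$, so $(q,\tau q)\in Q_{bc}$. Since $\xi(\tau q)_a=\tau(\xi(q)_a)$, both alternatives in~\eqref{it:order} say that $\xi(q)_a=b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For~\eqref{it:15} we first show that for $t,t'\in H$
\begin{equation}\label{eq:recover}
\varphi(t)=\varphi(t')\quad\text{implies}\quad\xi(t)_a=\xi(t')_a\text{ for all }a\in X.
\end{equation}
Fix $a$, and let $u,v$ be the two elements from (C3), say with $u_a=b$ and $v_a=c$. Put $p:=\sigma(u)\in K_{bc}$, $q:=\sigma(v)\in K_{cb}$ and $w:=m(t,p,q)\in H$. The terms $p,q$ lie in the same one of the convex sets $K_{ab},K_{ba}$, and in the same one of $K_{ac},K_{ca}$. So does $w$. By Lemma~\ref{lem:xi}\eqref{it:sign}, $\xi(w)$ agrees with $u$ and $v$ in the coordinates $b$ and $c$. Hence $\xi(w)\in\{u,v\}$.

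Next, $Q_{bc}$ contains $(p,t)$ and $(t,q)$. Hence it contains
\begin{align*}
m\bigl((t,t),(p,t),(q,q)\bigr)&=(w,t),\\
m\bigl((t,t),(p,p),(t,q)\bigr)&=(t,w).
\end{align*}
By Lemma~\ref{lem:xi}\eqref{it:order} we get $\xi(w)_a=\xi(t)_a$. Thus $\psi(w)$ is $\chi(u)$ if $\xi(t)_a=b$, and is $\chi(v)\neq\chi(u)$ otherwise. Since
\[ \psi(w)=g\bigl(m(\varphi(t),\varphi(p),\varphi(q))\bigr) \]
depends on $t$ only through $\varphi(t)$, this proves~\eqref{eq:recover}.

Now suppose $\varphi(\sigma(u))=\varphi(\sigma(v))$ for distinct $u,v\in D$. We derive a contradiction.

{\bf Case, $u,v\in N$:} By~\eqref{eq:recover} and Lemma~\ref{lem:xi}\eqref{it:sign}, $u$ and $v$ agree in the coordinates $1,2,3$. So they are cyclic and differ only in their champion, that is, $v=\gamma u$ for a $3$-cycle $\gamma$. For $t:=\sigma(u)$ we then have $\varphi(t)=\varphi(\gamma t)$. Let $w:=m(t,\gamma t,\gamma^2t)\in M$. Each of $w,\gamma w,\gamma^2w$ is obtained by applying $m$ to $t,\gamma t,\gamma^2t$ in some order, so $\varphi$ maps all three to $\varphi(t)$. By Lemma~\ref{lem:xi}\eqref{it:equiv}, $\chi$ is constant on the $A_3$-orbit of $\xi(w)$. This contradicts (C1).

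{\bf Case, one of $u,v$ lies in $X$:} Say $u=a$. There is $t\in H$ with $\varphi(t)=\varphi(a)$: take $t:=\sigma(v)$ if $v\in N$, and $t:=m(a,b,c)$ if $v\in X$. Let $\tau:=(b\,c)$. Both $w:=m(a,t,\tau t)$ and $\tau w=m(a,\tau t,t)$ lie in $H$, and $\varphi$ maps both to $\varphi(a)$. But $\xi(\tau w)_a=\tau(\xi(w)_a)\neq\xi(w)_a$. This contradicts~\eqref{eq:recover}.

Hence $\varphi\circ\sigma$ is injective, and~\eqref{it:15} follows.

For~\eqref{it:double} write $t(e)\in F$ for the image of $t\in F_n$ under the homomorphism that extends $e\colon A\to X$. For $e\in\E$ consider the convex sets
\[ L_e^2:=\{t\in F_n: t(e)\in K_{23}\},\qquad L_e^3:=\{t\in F_n:t(e)\in K_{32}\}. \]
For $\varepsilon\in\{2,3\}^\E$ let $L_\varepsilon:=\bigcap_{e\in\E}L_e^{\varepsilon(e)}$.

We claim that $L_\varepsilon\neq\emptyset$. Let $e,e'\in\E$ be distinct. The $3\times3$ matrix with entries $|e^{-1}(x)\cap e'^{-1}(y)|$ has all row and column sums equal to $n/3$. By Hall's Theorem its support
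\[ \rho=\{(e(i),e'(i)):i\in A\} \]
contains the graph of a permutation. As the two partitions differ, $\rho$ contains a further pair. In the row of that pair, the entry on the permutation is less than $n/3$. So the column of this entry contains a second pair of $\rho$ off the permutation. By Lemma~\ref{lem:full},
\[ M\times M\subseteq\gen{\rho}_F=\{(t(e),t(e')):t\in F_n\}. \]
Since $K_{23}$ and $K_{32}$ are nonempty subsets of $M$, the sets $L_e^{\varepsilon(e)}$ intersect pairwise. The claim follows from Lemma~\ref{lem:helly}\eqref{it:helly}.

Let $t\in L_\varepsilon$, viewed as an $n$-ary term, and let $p:=t_*^P(1,\dots,n)$. By Lemma~\ref{lem:xi}, for each $e\in\E$ we have $p(e)=\xi(t(e))\in N$ and $p(e)_1=\varepsilon(e)$. Since $n\geq6$, some $e\in\E$ satisfies $e(1)=e(2)$, and every element of $\gen{X}_P$ has its value at this $e$ in $X$. Hence $p\notin\gen{X}_P$, and~\eqref{eq:partner} yields
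\begin{equation}\label{eq:parity}
\psi(t)=\kappa(p)=|\varepsilon^{-1}(2)|\bmod2\qquad\text{for all }t\in L_\varepsilon.
\end{equation}

Finally let $t\in L_\varepsilon$ and $t'\in L_{\varepsilon'}$ with $\varepsilon(e)\neq\varepsilon'(e)$ for some $e$. Let $\delta$ differ from $\varepsilon$ exactly at $e$, and choose $q\in L_\delta$. By convexity $w:=m(t,t',q)\in L_\delta$; use $t',q$ at $e$ and use $t,q$ at all other members of $\E$. So $\psi(w)\neq\psi(t)$ by~\eqref{eq:parity}. If $\varphi(t)=\varphi(t')$, we would have $\varphi(w)=\varphi(t)$. Hence the $2^\ell$ nonempty sets $L_\varepsilon$ have pairwise disjoint images in $C$. The estimate for $\ell$ is Stirling's formula.
\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\mu(3)=15$.

\section{Semilattice sandwiches}\label{sec:semilattice}

A sandwich with a conservative polymorphism can be restricted to the image of $A$~\cite[Lemma~3.1]{DEM}. The remark after that lemma applies this to semilattice polymorphisms and concludes that $|A|$ elements suffice. However, a semilattice operation is conservative only if its order is a chain. The lemma is unaffected, but the right bound for semilattices is exponential. The upper bound below is the standard power set construction~\cite{FV}.

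\begin{theorem}\label{thm:semilattice}
Let $n\geq3$.
\begin{enumerate}
\item\label{it:sup} If $|A|=n$ and $\A,\B$ have a sandwich with a semilattice polymorphism, then they have one of size $2^n-1$.
\item\label{it:slow} There are an $n$-element $\A$ and a Boolean $\B$ for which the smallest sandwich with a semilattice polymorphism has size exactly $2^n-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathbf W$ be the structure on the nonempty subsets of $A$ whose relations are obtained from those of $\A$ by replacing elements with singletons and closing under coordinatewise union. Then $\A\to\mathbf W$, and $\cup$ is a polymorphism of $\mathbf W$. Suppose $\A\xrightarrow{f}\C\xrightarrow{g}\B$, where $\C$ has a semilattice polymorphism $\vee$. Then $\varphi(U):=\bigvee f(U)$ defines a homomorphism $\mathbf W\to\C$. This proves~\eqref{it:sup}.

For~\eqref{it:slow} let $A:=\{1,\dots,n\}$, and let $R^\A$ consist of the $n$ projections $A^n\to A$. Viewing $h\in A^n$ as a map $A\to A$, we have
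\[ R^{\mathbf W}=\{(h(U))_{h\in A^n}\ :\ \emptyset\neq U\subseteq A\}. \]
Put $\kappa(U):=1$ if $U=\{1\}$ or $U=A$, and $\kappa(U):=0$ otherwise. Let $\B:=(\{0,1\},\kappa(R^{\mathbf W}))$, so that $\mathbf W$ is a sandwich for $\A,\B$.

Let $\C,g,\varphi$ be as above, and put $\psi:=g\circ\varphi$. For every nonempty $U\subseteq A$ there is a nonempty $U_*\subseteq A$ with
\[ \psi(h(U))=\kappa(h(U_*))\quad\text{for all }h\colon A\to A. \]
Constant maps $h$ show that $\psi$ and $\kappa$ agree on singletons. Let $h$ be $1$ on $U$ and $2$ elsewhere. Then $\kappa(h(U_*))=1$, and so $U_*\subseteq U$ because $n\geq3$. Suppose $U_*\neq U$. The map that is $1$ on $U_*$ and $2$ elsewhere gives $\psi(\{1,2\})=1$. The map that is $2$ on $U_*$ and $1$ elsewhere gives $\psi(\{1,2\})=0$. Hence $U_*=U$, and the identity map $h$ shows $\psi=\kappa$.

Now let $U,V$ be distinct nonempty sets, say with $i\in U\setminus V$, and put $Z:=A\setminus\{i\}$. Then $\psi(U\cup Z)=\kappa(A)=1$ and $\psi(V\cup Z)=\kappa(Z)=0$. Thus $\varphi(U)\vee\varphi(Z)\neq\varphi(V)\vee\varphi(Z)$, and $\varphi$ is injective.
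\end{proof}

\section{Summary}

The largest size that a smallest majority sandwich can have is $2$ for $|A|=2$ and $15$ for $|A|=3$, and it grows at least doubly exponentially with $|A|$. For semilattice sandwiches and $|A|\geq3$ it is $2^{|A|}-1$. All our lower bounds hold with Boolean $\B$. The proof of the upper bound $15$ uses a case analysis of the binary relations on three points, and we leave the general case open.

\begin{problem}
Is $\mu(n)$ finite for every $n\geq4$? Is it decidable whether given finite $\A,\B$ have a majority sandwich?
\end{problem}

\end{document}
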